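# Multiagent Reinforcement Learning with Negative Regret Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret-based reinforcement learning moves an agent away from its current action according to its positive regrets. Nguyen, White and Nguyen proposed adding the negative regrets as a vanishing correction. We ask which half of the regret is needed for fast learning, and show that it is the negative half. We give a parameter-free procedure that never reads the size of a positive regret. Its average regret after $n$ stages is $O(n^{-1/2}\log n)$, both in self-play and against fixed action sequences. In contrast, every switching procedure that reads only positive regrets suffers $\tilde\Omega(n^{-3/7})$ against some fixed sequence in one $2\times4$ game. If its exploration schedule is non-increasing, the bound becomes $\tilde\Omega(n^{-1/3})$, which is tight. The latter bound also applies to the procedure of Nguyen, White and Nguyen, for every choice of parameters.

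**Keywords:** Multiagent systems · Reinforcement learning · Correlated equilibrium · Negative regret · Convergence rate

## 1 Introduction

The procedures of Hart and Mas-Colell [2,3] reach correlated equilibrium by a simple step. An agent looks at its regrets for having played its current action, and then either stays or switches. In the reinforcement learning (RL) version [3], the regrets are estimated from the agent's own payoffs. Only their positive parts enter the rule.

Nguyen, White and Nguyen [1] suggested that the discarded negative parts could speed up learning. They give actions with negative regret a small probability, inversely proportional to the size of that regret. Their evidence for acceleration is experimental, and they leave the rate open. Wu [4] also experiments with negative regrets, without a convergence guarantee. This raises a basic question. *Can negative regrets achieve something that no use of the positive regrets can, and are the positive regrets then needed at all?*

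The rate $\tilde O(n^{-1/2})$ is known for algorithms of a different kind, which run one learner per action and solve for a stationary distribution at every stage [5–7]. Those algorithms also withstand adaptive opponents, and the best of them depend more mildly than ours on the number of actions. They do not tell us what a stay-or-switch rule can achieve.

The barrier $n^{-1/3}$ is known for non-adaptive exploration [8] and for bandits with switching costs [9,10]. Neither result applies directly here. Switching is free, and an agent may explore adaptively as soon as an estimated regret turns positive, which estimation noise alone can cause.

The contributions of this paper are the following.

1. *Negative regrets suffice.* A rule that uses only negative regrets attains the optimal rate $n^{-1/2}$ up to one logarithm (Theorems 1 and 2). In the commons game studied in [1], an agent's bound does not depend on the number of agents.
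2. *Positive regrets do not.* Every switching rule that uses only positive regrets is polynomially slower in the worst case, however it is designed or tuned (Theorem 3). For non-increasing exploration schedules we determine the best exponent exactly (Theorem 4).

## 2 Background

This section fixes the model and the classes of procedures to be compared. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Constants in $O(\cdot)$ and $\gtrsim$ are absolute in Sects. 3 and 4 unless stated otherwise. A tilde hides logarithms.

### 2.1 Game Model

There are $A$ agents, each with $m\ge2$ actions and payoffs in $[0,1]$. We describe play from the side of agent one, whose payoff function is $U$. At stage $t$ it draws $i_t$ from a distribution $p_t$ of full support, and the others play $\ell_t$. The agents' draws are independent given the past, and initial actions such as $i_0$ are arbitrary. Put $u_t(k)=U(k,\ell_t)$. The agent observes only $u_t(i_t)$.

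For a function $g$ of the action profile, let $\lambda_b(g)$ be the largest change in $g$ that agent $b$ can cause alone. Put
$$\Lambda(g)=\sum_{b\ne1}\lambda_b(g),\qquad \Lambda=\Lambda(U)\le A-1 .$$

### 2.2 Equilibrium States

The cumulative regrets and the largest average regret are
$$C_n(j,k)=\sum_{t\le n}\mathbf 1_{\{i_t=j\}}\big(u_t(k)-u_t(j)\big),\qquad \mathrm{Reg}_n=\frac1n\max_{j,k}C_n(j,k)\ge0 .$$
A distribution $z$ on profiles is a correlated equilibrium (CE) if
$$\sum_\ell z(j,\ell)\big(U(k,\ell)-U(j,\ell)\big)\le0\quad\text{for all }j,k,\tag{1}$$
and likewise for every other agent. At the empirical distribution $z_n$ of play, the left side equals $C_n(j,k)/n$.

### 2.3 Regret-Based Reinforcement Learning

The agent forms the estimates
$$\hat u_t(k)=\frac{u_t(k)\mathbf 1_{\{i_t=k\}}}{p_t(k)},\qquad R_n(j,k)=\sum_{t\le n}\omega_t(j)\big(\hat u_t(k)-\hat u_t(j)\big).\tag{2}$$
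We allow two weightings. The choice $\omega_t(j)=p_t(j)$ gives $n$ times the estimate of [1,3]. The *lagged* choice $\omega_t(j)=\mathbf 1_{\{i_{t-1}=j\}}$ updates a single row. Our upper bounds use lagged weights, and our lower bound holds for both.

In a *switching procedure*, $p_t$ is a function of $t$, the current action $j=i_{t-1}$, and the past values $R_1(j,\cdot),\dots,R_{t-1}(j,\cdot)$ of that action's row. The procedure is *positive* if it uses only the positive parts of these values, and *negative* if it uses only their negative parts. The procedure of [3] is positive. That of [1] uses both parts.

## 3 Algorithm

This section presents a negative switching procedure and its analysis.

### 3.1 Reinforcement Learning with Negative Regret Alone

Use lagged weights and start from $D_0=0$. For $j\ne k$ define
$$w_t(j,k)=1+\frac{D_{t-1}(j,k)^-}{\sqrt t},\qquad P_t(j,k)=\frac1{2m\,w_t(j,k)},\tag{3}$$
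and choose $P_t(j,j)$ so that each row sums to one. The agent plays $p_t=P_t(i_{t-1},\cdot)$ and then updates, entry by entry,
$$D_t=D_{t-1}+\frac{D_{t-1}^-}{t}+R_t-R_{t-1}.\tag{4}$$

### 3.2 Discussion

(a) The procedure is negative. Indeed $D_t=R_t+c_t$, where $c_t=\sum_{s\le t}D_{s-1}^-/s\ge0$. Hence $D_t^-=(R_t^--c_t)^+$, which by induction is a function of $R_1^-,\dots,R_t^-$.

(b) Inverting the negative regret is the idea of [1]. There the inverses are normalised to a prescribed total, so their sizes decide where the agent explores but not how much. Rule (3) omits this normalisation. Related inverse weights appear in [11] and in log-barrier methods [12].

(c) The middle term of (4) makes negative regrets fade. It serves as a confidence bonus, like the bias in the algorithm Exp3.P [13].

(d) There is no separate uniform exploration, no parameter to tune and no stationary distribution to compute.

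### 3.3 Convergence Analysis

**Theorem 1.** *Suppose agent one follows (3)–(4), and every other agent either does the same or plays a sequence fixed in advance. For $n\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_n=O\!\left(m^{10}(1+\Lambda)\frac{\log(n/\delta)}{\sqrt n}\right).$$

We have not optimised the power of $m$. The proof combines a logarithmic potential with the fact that replacing $i_t$ by $i_{t-1}$ changes cumulative payoffs very little. The difficulty is that the chains $P_t$ may mix slowly. We therefore begin with a perturbation bound that involves no mixing time.

Call a stochastic matrix *lazy* if all its entries are positive and its diagonal entries are at least $1/2$. For lazy $P,P'$ put
$$\operatorname{dist}(P,P')=\sum_j\max_{k\ne j}\left|\log\frac{P'(j,k)}{P(j,k)}\right|,\qquad \nabla P=(P^{r+1}-P^r)_{r\ge0}.$$
Let $\|\cdot\|$ be the largest absolute row sum. For a sequence of matrices put $\|X\|_*=\max_j\sum_{r,k}|X_r(j,k)|$.

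**Lemma 1.** *For lazy $m\times m$ matrices,*
$$\|\nabla P\|_*=O(m^3),\qquad \sup_r\|P^r-P'^r\|\le\|\nabla P-\nabla P'\|_*=O(m^5)\operatorname{dist}(P,P').$$

A bound of this kind for stationary distributions is due to O'Cinneide [14]. Our proof adapts the polygon argument of Dmitriev and Dynkin [15]. It also uses the following theorem of Boyd and Doyle [16]. If $f(z)=\sum_r f_rz^r$ is a ratio of polynomials of degree at most $d$, with no pole in $|z|\le1$, then
$$\sum_r|f_r|\le(2d+1)\max_{|z|=1}|f(z)|.\tag{5}$$

*Proof.* Fix a row $j_0$ and numbers $a_k\in[-1,1]$. For $\zeta\in\mathbb C$, obtain $P_\zeta$ by multiplying each $P(j_0,k)$, $k\ne j_0$, by $e^{\zeta a_k}$ and adjusting the diagonal to preserve the row sum. With $Q_\zeta=P_\zeta-I$ and $s=1/z-1$, put
$$V_\zeta(z)=(1-z)(I-zP_\zeta)^{-1}=s(sI-Q_\zeta)^{-1}.$$
Its Taylor series in $z$ is $I+\sum_r(P_\zeta^{r+1}-P_\zeta^r)z^{r+1}$. Write $V=V_0$, and let a dot denote the derivative in $\zeta$ at $0$.

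Since $P$ is positive, the polynomial $\det(I-zP)/(1-z)$ has no zero in $|z|\le1$. So the entries of $V$ and $\dot V$ satisfy the hypothesis of (5) with $d=2m$. We claim that
$$\|V(z)\|=O(m),\qquad\|\dot V(z)\|=O(m^3)\qquad(|z|=1).\tag{6}$$
By continuity we may assume $s\ne0$. Let $\theta=1/(24m)$.

*Case $|s|>\theta$.* We have $|s+\frac12|^2=\frac14+\frac12|s|^2$ and $\|P-\frac12I\|=\frac12$. A Neumann series gives $\|(sI-Q_0)^{-1}\|\le4/|s|^2$. As $\|\dot Q\|\le1$, we get $\|V\|\le4/\theta$ and $\|\dot V\|\le16/\theta^3$.

*Case $|s|\le\theta$.* By conjugation assume $\operatorname{Im}s>0$. Then $s/|s|$ is within $\theta$ of the imaginary unit $\mathrm i$. Let $|\zeta|\le\theta$, and suppose that $Q_\zeta v=s(v-g)$ with $\|g\|_\infty\le1$. Put
$$\nu=\|v\|_\infty,\qquad h(\phi)=\max_j\operatorname{Re}(e^{-\mathrm i\phi}v_j).$$
The circle splits into at most $m$ arcs, one for each extreme point $v_j$ of the convex hull of the coordinates of $v$. On its arc, $v_j$ attains the maximum, so $h'=-\operatorname{Re}(\mathrm ie^{-\mathrm i\phi}v_j)$ and $h''=-h$. Between arcs, $h'$ can only jump upwards.

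On the arc of $j$,
$$\operatorname{Re}\big(e^{-\mathrm i\phi}s(v_j-g_j)\big)=\sum_{k\ne j}\operatorname{Re}\big(Q_\zeta(j,k)e^{-\mathrm i\phi}(v_k-v_j)\big)\le0,$$
except possibly when $j=j_0$ and $\phi$ is within $\theta$ of an end of the arc. Thus $h'\ge-1-\theta\nu$ outside a set of measure at most $2\theta$. Since $h''\ge-\nu$ on the arcs, we have $h'\ge-c$ throughout, where $c=1+3\theta\nu$. As $\max h=\nu$, it follows that $h\ge\nu-2\pi c$.

If $\nu>2\pi c$, then at distance $x$ before the end of an arc we have $h'\ge-c+(\nu-2\pi c)x$. Integrating over the arcs, whose lengths $l$ sum to $2\pi$, gives
$$0\ge-2\pi c+(\nu-2\pi c)\sum\frac{l^2}2\ge-2\pi c+(\nu-2\pi c)\frac{2\pi^2}m .$$
So in all cases $\nu\le(2\pi+m/\pi)c\le4mc=4m+\nu/2$, that is, $\nu\le8m$.

Taking $g=0$ and rescaling $v$ shows that $sI-Q_\zeta$ is invertible. Hence $\|V_\zeta\|\le8m$ for $|\zeta|\le\theta$, and Cauchy's estimate gives $\|\dot V\|\le8m/\theta$. This proves (6).

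Applying (5) to the $m$ entries of a row gives $\|\nabla P\|_*=O(m^3)$. It also bounds the derivative of $\nabla P_\zeta$ at $0$ by $O(m^5)$ in the same norm. Now move from $P$ to $P'$ one row at a time, interpolating the off-diagonal entries geometrically. The matrices stay lazy by the arithmetic–geometric mean inequality, and integrating the derivative gives the bound on $\|\nabla P-\nabla P'\|_*$. The bound on $P^r-P'^r$ follows by telescoping. ∎

**Lemma 2.** *Suppose some agents, including agent one, are learners, and the rest play fixed sequences. Each learner $b$ moves at stage $t$ according to a lazy matrix $P_{b,t}$ determined by the past, and $\operatorname{dist}(P_{b,t},P_{b,t+1})\le\eta_t$ surely. If $|g|\le1$, then with probability at least $1-\delta$,*
$$\sum_{t\le n}\big(g(i_t,\ell_t)-g(i_{t-1},\ell_t)\big)\le O\Big(m^3\sqrt{n\log(2/\delta)}+m^8(1+\Lambda(g))\sum_{t\le n}\eta_t\Big).$$

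*Proof.* We use a finite-horizon form of the Poisson equation method [17]. Let $s_t$ be the learners' profile, and let $g_t$ be $g$ with the fixed actions of stage $t$ substituted. For a tuple $\mathbf P=(P_b)$ of lazy matrices define
$$H_t(\mathbf P,\cdot)=\sum_{r=0}^{n-t}\Big[(P_1^{r+1}-P_1^r)\otimes\bigotimes_{b\ne1}P_b^{r+1}\Big]g_{t+r},\qquad H_{n+1}=0 .$$
Lemma 1 gives $|H_t|=O(m^3)$.

Let $x_t=g(i_t,\ell_t)-g(i_{t-1},\ell_t)$ and $\mathbf P_t=(P_{b,t})$. In $H_t(\mathbf P_t,s_{t-1})$, the term $r=0$ is the conditional mean of $x_t$. The remaining terms form the conditional mean of $H_{t+1}(\mathbf P_t,s_t)$. Hence
$$\xi_t=x_t+H_{t+1}(\mathbf P_t,s_t)-H_t(\mathbf P_t,s_{t-1})$$
is a martingale difference of size $O(m^3)$, and
$$\sum_{t\le n}x_t=\sum_{t\le n}\xi_t+H_1(\mathbf P_1,s_0)+\sum_{t<n}\big[H_{t+1}(\mathbf P_{t+1},s_t)-H_{t+1}(\mathbf P_t,s_t)\big].$$

Azuma's inequality bounds the first sum on the right. In the last sum, replace the matrices one agent at a time. Replacing that of agent one costs $O(m^5\eta_t)$. For $b\ne1$, each row of $P_b^{r+1}$ changes by a vector with sum zero and $\ell^1$ norm $O(m^5\eta_t)$. This replacement therefore costs $O(m^3\cdot m^5\eta_t\lambda_b(g))$. Summing proves the lemma. ∎

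*Proof of Theorem 1.* We may assume $n\ge m^{20}$, since otherwise the bound is trivial. We use $O(m^2)$ concentration bounds and divide $\delta$ equally among them. Write $\mathcal L=\log(n/\delta)$.

*Step 1: stability.* Since $\hat u_t(i_{t-1})\le2$, we have $D_t\ge-2t$ and $1\le w_t\le3\sqrt t$. An entry $x$ of $D_t-D_{t-1}$ satisfies $|x|\le3mw_t$ in row $i_{t-1}$, and $|x|\le w_t/\sqrt t$ in the other rows. Moreover,
$$|w_{t+1}-w_t|\le\frac{|x|}{\sqrt t}+\frac{w_t}{2t}.$$
The relative change of $w_t$ is thus at most $4m/\sqrt t$ in one row and $2/t$ in the others.

For $t\ge64m^2$ this gives $\operatorname{dist}(P_t,P_{t+1})\le12m/\sqrt t$. For smaller $t$ the distance is at most $m\log(24m)$. The same holds for every learner, so Lemma 2 applies with $\sum_t\eta_t=O(m\sqrt n)$.

*Step 2: the potential.* Let
$$F_t(y)=y^+-\sqrt t\,\log\big(1+y^-/\sqrt t\big).$$
Then $F_{t+1}\le F_t$ and $F_t'(D_{t-1})=1/w_t$. The derivative $F_t'$ is continuous, and $0\le F_t''\le(F_t')^2/\sqrt t$ away from zero.

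For $t\ge64m^2$ we have $F_t'\le2/w_t$ between $D_{t-1}$ and $D_t$, so the first-order Taylor remainder is at most $18m^2/\sqrt t$. For smaller $t$ it is at most $2|x|=O(m^3/\sqrt t)$. Also $D_{t-1}^-/(tw_t)\le1/\sqrt t$. Hence, entry by entry,
$$F_t(D_t)\le F_t(D_{t-1})+\frac{R_t-R_{t-1}}{w_t}+O(m^3/\sqrt t).$$
With $j=i_{t-1}$, the middle terms sum over all entries to
$$2m\sum_{k\ne j}p_t(k)\big(\hat u_t(k)-\hat u_t(j)\big)=2m\big(u_t(i_t)-\hat u_t(i_{t-1})\big).\tag{7}$$

The variables $u_t(i_{t-1})-\hat u_t(i_{t-1})$ are martingale differences bounded by $2$. Sum over $t$, and apply Azuma's inequality and Lemma 2 with $g=U$. This gives
$$\sum_{j\ne k}F_n(D_n(j,k))\le O\big(m^{10}(1+\Lambda)\sqrt n\,\mathcal L\big).$$
Since $F_n(D_n)\ge D_n^+-\sqrt n\log(1+2\sqrt n)$, a bound of the same order holds for every $D_n(j,k)$.

*Step 3: the true regret.* Fix $j\ne k$ and $\beta>0$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives, conditionally on the past and on $\ell_t$,
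$$\mathbf E\,e^{\beta(u_t(k)-\hat u_t(k))}\le e^{\beta^2/(2p_t(k))}.\tag{8}$$
Take $\beta=1/(m\sqrt n)$ and apply Markov's inequality to the resulting supermartingale. With the required probability,
$$\sum_{t\le n}\mathbf 1_{\{i_{t-1}=j\}}\big(u_t(k)-\hat u_t(k)\big)\le\sum_{t\le n}\frac{w_t(j,k)}{\sqrt n}+O(m\sqrt n\,\mathcal L)\le c_n(j,k)+O(m\sqrt n\,\mathcal L).$$
Azuma's inequality controls the corresponding sum of $\hat u_t(j)-u_t(j)$. Since $R_n+c_n=D_n$, we obtain
$$\sum_{t\le n}\mathbf 1_{\{i_{t-1}=j\}}\big(u_t(k)-u_t(j)\big)\le D_n(j,k)+O(m\sqrt n\,\mathcal L).$$
Finally, apply Lemma 2 to $g(i,\ell)=\mathbf 1_{\{i=j\}}(U(k,\ell)-U(j,\ell))$, for which $\Lambda(g)\le2\Lambda$. It replaces the left side by $C_n(j,k)$ within the stated error. ∎

**Theorem 2.** *If all agents follow (3)–(4), then almost surely the distance from $z_n$ to the set of CE is eventually at most $K\log n/\sqrt n$, where $K$ depends only on the game.*

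*Proof.* Apply Theorem 1 to each agent with $\delta=n^{-2}$. By the Borel–Cantelli lemma, the resulting bounds on the violations of (1) eventually all hold. By Hoffman's theorem [18], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. ∎

## 4 Evaluation

We now compare the procedure with all positive procedures at once. The test game has two agents. Agent one has actions $1$ and $2$. The opponent chooses a pair in $\{0,1\}^2$, and agent one receives the coordinate that it selected.

No procedure beats the order $n^{-1/2}$ here. If the pairs are independent and uniform, then $C_n(1,2)$ and $C_n(2,1)$ have mean zero, while their difference $\sum_t(u_t(2)-u_t(1))$ has mean absolute value of order $\sqrt n$. So Theorem 1 is optimal in $n$ up to its logarithm.

Write $R_t=R_t(1,2)$, with either weighting in (2). Call a procedure *scheduled* if there are numbers $\varepsilon_t\in(0,1)$ such that
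$$p_t(2)=\varepsilon_t\quad\text{whenever }i_{t-1}=1,\ R_{t-1}<0\text{ and }R_s\le0\text{ for all }s<t.\tag{9}$$
In all other situations it may use the agent's past actions and payoffs arbitrarily. The procedure and its schedule may depend on the horizon $n$.

Every positive procedure is scheduled, since in situation (9) it sees only zeros. The procedure of [1] is also scheduled, because with two actions its normalisation cancels the size of the negative regret. In the notation of [1], $\varepsilon_{t+1}=(1-\delta_t)t^{-\alpha}+\delta_t/2$. This schedule and that of [3] are eventually decreasing.

**Theorem 3.** *Let $n$ exceed an absolute constant, and put $L=\lfloor\log_2n\rfloor+1$. For every scheduled procedure there is a fixed sequence of the opponent against which*
$$\mathbf E\,\mathrm{Reg}_n\ge n^{-3/7}L^{-6}.$$
*If $\varepsilon_t$ is non-increasing on $(n/2,n]$, there is one against which*
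$$\mathbf E\,\mathrm{Reg}_n\ge n^{-1/3}L^{-6}.$$

The opponent first makes $R_t$ negative. It then hides a small payoff gap under the multi-scale random walk of Dekel, Ding, Koren and Peres [9], which reveals the gap only through switches. The main additional step is to bound from below the probability that $R_t$ stays negative, so that the agent never leaves its schedule.

*Proof.* Let $\rho=n^{4/7}L^{-6}$ in the general case and $\rho=n^{2/3}L^{-6}$ in the monotone case. Suppose that $n\,\mathbf E\,\mathrm{Reg}_n\le\rho$ against every fixed sequence.

*Step 1: the schedule is sparse.* Against the constant pair $(1,0)$, the quantity $n\,\mathrm{Reg}_n$ is the number of plays of action $2$. Also $R_t$ never increases, and it drops by at least $1$ whenever $i_{t-1}=i_t=1$. By (9), for $t\ge3$,
$$\Pr(i_t=2)\ge\varepsilon_t-\Pr(i_{t-1}=2)-\Pr(i_{t-2}=2).$$
Therefore $\sum_{t=3}^n\varepsilon_t\le3\rho$.

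*Step 2: the choice of scales.* At most $6\rho$ stages in $(n/2,n]$ have $\varepsilon_t>1/2$. Sort the others by the value of $\varepsilon_t$ into the ranges $(2^{-a-1},2^{-a}]$, $1\le a\le L$, and $(0,2^{-L-1}]$. Let $\mathcal T$ be a largest class, $N\ge n/(3L)$ its size, and $\varepsilon$ the upper end of its range. Then either $N\varepsilon\le1/2$, or $\varepsilon_t\ge\varepsilon/2$ on $\mathcal T$.

Let $\mathcal I$ be the smallest interval containing $\mathcal T$, and define
$$S=L+\sum_{t\in\mathcal I}\varepsilon_t,\qquad J=\max(1,N\varepsilon),\qquad\Delta=\frac1{L^3\sqrt S},$$
$$d=\Big\lfloor\frac{N\Delta}8\Big\rfloor,\qquad q=\frac1L\max\Big(\Delta\sqrt J,\frac1{\sqrt J}\Big).$$
We have $S\le4\rho$ and $J\le2S$, so $q\le1$.

In the general case, $q\ge\sqrt\Delta/L$ gives $qd\gtrsim nL^{-13/2}\rho^{-3/4}=\rho L^4$. In the monotone case $\mathcal T=\mathcal I$, so $S\le2LJ$. Then $q\gtrsim L^{-9/2}$ and $qd\gtrsim nL^{-17/2}\rho^{-1/2}=\rho\sqrt L$. Thus in both cases, for large $n$,
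$$qd\gtrsim\rho\sqrt L,\qquad L\sqrt n\le d\le n/2 .\tag{10}$$
In particular $\rho/d$, $S/d$ and $1/n$ are all $o(q)$.

*Step 3: the agent may remain on its schedule.* Consider any sequence equal to $(1,0)$ in the first $d$ stages, to $(0,0)$ or $(1,1)$ at each stage of $\mathcal T$, and to $(0,0)$ elsewhere. We claim that
$$\Pr(\text{at most }7S\text{ switches occur in }\mathcal I)\gtrsim q.\tag{11}$$
We bound the probability that this happens and also $R_t<0$ for all $d\le t\le n$. That probability is unchanged if we modify the procedure to use $p_t(2)=\varepsilon_t$ whenever $t>d$ and $i_{t-1}=1$. We make this modification for the present step only.

By Step 1 and Markov's inequality, with probability at least $1/2$ action $2$ is played at most $2\rho$ times in the first $d$ stages. In that case $R_d\le-(d-1-4\rho)\le-d/2$.

Call $t\in\mathcal T$ a *trial* if $i_{t-1}=1$ and the pair is $(1,1)$. Let $M_t$ be the sum of the increments of $R$ at trials up to stage $t$. This is a martingale, and a trial without a switch has increment in $[-2,-1]$. We show that, given the first $d$ stages,
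$$\Pr\big(\max_tM_t\le d/4\big)\gtrsim q.\tag{12}$$

If $N\varepsilon\le1/2$, then with probability at least $1/2$ no trial gives a switch, and (12) follows. Otherwise each increment has conditional variance at most $4/\varepsilon$. With probability at least $1/2$, none of the first $\kappa=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$ trials gives a switch. On this event, either there are fewer than $\kappa$ trials and $M$ is never positive, or $M\le-\kappa$ after trial $\kappa$.

In the latter case condition on the history up to that trial, and put $h=d/4+\kappa$ and $v=4N/\varepsilon$. Let $M^*$ be the subsequent change in $M$, stopped when it first exceeds $h$ or at stage $n$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\mathbf Ee^{-M^*/\sqrt v}\le e$. Hence $\Pr(M^*<-L\sqrt v)\le e^{1-L}=o(1/n)$. Also $M^*\ge-2n$.

If $q'$ is the probability that $h$ is never exceeded, optional stopping gives
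$$0=\mathbf EM^*\ge h(1-q')-L\sqrt v\,q'-o(1).$$
Therefore $q'\gtrsim\min\big(1,h/(L\sqrt v)\big)$. Since $d/\sqrt v\gtrsim\Delta\sqrt J$ and $\kappa/\sqrt v\gtrsim1/\sqrt J$, this proves (12).

With lagged weights, only trials change $R$ after stage $d$. With the other weights, the remaining stages add at most
$$X=\sum_{t\in\mathcal T}\mathbf 1_{\{i_{t-1}=i_t=2\}}\frac{p_t(1)}{p_t(2)} .$$
The mean of $X$ is the expected number of switches from $2$ to $1$ in $\mathcal T$, which is at most $1+\sum_{t\in\mathcal I}\varepsilon_t\le S$. So $\Pr(X\ge d/4)\le4S/d=o(q)$.

The number $K$ of switches from $1$ to $2$ in $\mathcal I$ satisfies $\mathbf Ee^K\le e^{(e-1)S}$. So $\Pr(K\ge3S)\le e^{-S}=o(q)$.

When $R_d\le-d/2$, $\max_tM_t\le d/4$, $X<d/4$ and $K<3S$, the estimate stays negative and at most $7S$ switches occur in $\mathcal I$. This proves (11).

*Step 4: hiding the better action.* List $\mathcal T$ as $\tau_1<\dots<\tau_N$. Let $\pi(r)$ be $r$ with its lowest binary digit $1$ changed to $0$. Following [9], put $W_0=0$ and $W_r=W_{\pi(r)}+\xi_r$, where the $\xi_r$ are independent centred Gaussians with standard deviation $\sigma=1/(10L)$. Each $W_r$ is a sum of at most $L$ of them. Each integer lies in at most $L$ of the intervals $(\pi(r),r]$, because intervals of equal length are disjoint.

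Let $G_1,\dots,G_N$ be independent uniform variables on $[0,1]$. For $\chi\in\{-1,0,1\}$, the opponent plays $(1,0)$ in the first $d$ stages, plays
$$u_{\tau_r}(1)=\mathbf 1_{\{G_r\le1/2+W_r\}},\qquad u_{\tau_r}(2)=\mathbf 1_{\{G_r\le1/2+W_r+\chi\Delta\}}$$
on $\mathcal T$, and plays $(0,0)$ elsewhere. Let $\Pr_\chi$ be the resulting law.

Put $e_r=\mathbf 1_{\{i_{\tau_r}=2\}}$, $e_0=0$ and $b_r=e_r-e_{\pi(r)}$. Let $Y_r=\frac12+W_r+\chi\Delta e_r$. Consider the record consisting of the agent's actions, its payoffs and the $Y_r$. Given the earlier record and $i_{\tau_r}$, the variable $Y_r$ is Gaussian with mean $Y_{\pi(r)}+\chi\Delta b_r$ and variance $\sigma^2$. No other conditional law in the record depends on $\chi$. So for $\chi=\pm1$, the likelihood ratio of the record with respect to $\Pr_0$ is
$$\exp\Big(\chi Z-\frac{\Delta^2}{2\sigma^2}\sum_rb_r^2\Big),\qquad Z=\frac\Delta{\sigma^2}\sum_rb_r\big(Y_r-Y_{\pi(r)}\big).$$

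Let $E$ be the event that
$$\sum_rb_r^2\le8LS,\qquad|Z|\le\tfrac12,\qquad\max_r|Y_r-\tfrac12|\le\tfrac14 .$$
At most $L$ indices have $\pi(r)=0$. Any other nonzero $b_r$ requires a switch in $(\tau_{\pi(r)},\tau_r]$, and each switch serves at most $L$ indices. By (11), the first condition has $\Pr_0$-probability $\gtrsim q$.

That condition implies $\Delta^2\sum_r b_r^2/\sigma^2\le800/L^3$. By the Gaussian martingale tail bound, the first condition holds while the second fails with probability at most $2e^{-L^3/6400}$. The third fails with probability at most $2ne^{-3L}$. Both bounds are $o(q)$. Thus $\Pr_0(E)\gtrsim q$, and both likelihood ratios are at least $1/e$ on $E$.

*Step 5: the regret.* For some action $j$, the event $E'$ that $E$ holds and $j$ is played at least $N/2$ times in $\mathcal T$ has $\Pr_0(E')\gtrsim q$. Choose the sign $\chi$ that favours the other action $k$. Then $\Pr_\chi(E')\gtrsim q$.

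Under $\Pr_\chi$, the difference $u_{\tau_r}(k)-u_{\tau_r}(j)$ lies in $\{0,1\}$. Given $W$, the past and the current action, its mean is $\Delta$ whenever $i_{\tau_r}=j$ and $|Y_r-\frac12|\le\frac14$. By Azuma's inequality, outside an event of probability at most $e^{-L^2/2}=o(q)$, we have on $E'$
$$C_n(j,k)\ge-d+N\Delta/2-L\sqrt n\ge d .$$
Hence $n\,\mathbf E_\chi\mathrm{Reg}_n\gtrsim qd$, which exceeds $\rho$ for large $n$ by (10). The opponent's play is a mixture of fixed sequences, so this contradicts our assumption. ∎

**Theorem 4.** *For each horizon $n\ge2$ there is a positive procedure with a constant schedule that has the following guarantee. If each other agent either follows it or plays a fixed sequence, then with probability at least $1-\delta$,*
$$\mathrm{Reg}_n=O_{m,\Lambda}\big(n^{-1/3}\log(n/\delta)\big).$$

*Proof.* Use lagged weights, and switch from $j$ to $k$ with probability $f(R_{t-1}(j,k))/(2m)$, where
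$$f(y)=\min\big\{1,\ n^{-1/3}\exp(n^{-2/3}y^+)\big\}.$$
We may assume $n\ge(2m)^3$. An increment $x$ of an entry with value $y$ satisfies $|x|\le2m/f(y)\le2mn^{1/3}$. It therefore changes $\log f$ by at most $\eta=2mn^{-1/3}\le1$. Only one row changes, so Lemma 2 applies with $\eta_t=\eta$.

For $F(y)=\int_0^yf$ we have $F(y+x)\le F(y)+f(y)x+4m\eta$. The first-order terms again sum to (7). As in Step 2 of Theorem 1, we obtain
$$\sum_{j\ne k}F(R_n(j,k))\le O_{m,\Lambda}\big(n^{2/3}\log(n/\delta)\big).$$
Now $R_n\ge-2n$, and $F(y)\ge y^+-n^{2/3}(2+\log n)$ for $y\ge-2n$. So each $R_n(j,k)$ obeys a bound of the same order. Inequality (8) with $\beta=n^{-2/3}$ and Azuma's inequality bound the estimation error by that order too. Lemma 2 then removes the lag, as in Step 3 of Theorem 1. ∎

The table summarises the best worst-case expected regret in the test game, up to logarithms. The upper bounds use lagged weights.

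| Class of switching procedures | Best rate |
|---|---|
| Unrestricted | $n^{-1/2}$ |
| Negative | $n^{-1/2}$ |
| Positive, non-increasing schedule | $n^{-1/3}$ |
| Positive, any schedule | between $n^{-3/7}$ and $n^{-1/3}$ |

Finally, consider the commons game of [1], with $A\ge200$ agents. An agent earns $1$ by abstaining, and otherwise earns $101$ minus the number of users. After payoffs are rescaled to $[0,1]$, each other agent has influence $1/(A-1)$, so $\Lambda=1$. By Theorem 1 and a union bound, with probability at least $1-\delta$ all agents simultaneously have regret $O(\log(nA/\delta)/\sqrt n)$, measured as a fraction of the payoff range.

## 5 Conclusion

For switching procedures based on the estimates (2), negative regrets are both necessary and sufficient for the optimal worst-case exponent. This supports the proposal of [1] to use them, and shows that their size must control the amount of exploration. Our lower bounds concern opponents who play fixed sequences and make no claim about self-play. The exact exponent for positive procedures with non-monotone schedules remains open, as does the best dependence of Theorem 1 on the number of actions.
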